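\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\Data}{\mathrm{Data}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\title{Private Learning Implies Private Unlearning}
\author{Claude}
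\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private retroactive algorithm is differentially private under continual observation, and its future answers are distributed as if deleted points had never been inserted. Such algorithms are known mainly for linear statistics and their post processing, and a recent lower bound shows that they cannot always match the additive error achievable with privacy alone.

We show that every privately solvable statistical task on a finite domain $\X$ has a private and exactly retroactive algorithm, with polynomial overhead. If the task can be solved privately once from $m$ samples, then it can be solved throughout $T$ rounds of arbitrary insertions and deletions, whenever $\mathrm{poly}(m,\log|\X|,\log T)$ points survive. With deletions alone, $m^{3/2}\,\mathrm{polylog}(T)$ points suffice, regardless of the domain size, and every answer has exactly the distribution of retraining on $m$ random survivors. The exponent $3/2$ is optimal, and retroactivity is its cause: we give a task for which privacy alone needs $\widetilde O(m)$ points, whereas even marginal approximate retroactivity needs $\widetilde\Omega(m^{3/2})$. We also show that a concept class is privately and retroactively learnable if and only if its Littlestone dimension is finite.
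\end{abstract}

\section{Introduction}\label{sec:intro}

The goal of machine unlearning is to answer a deletion request with the model that retraining would have produced \cite{CY15}. Meeting this goal does not protect privacy. An observer who compares successive models may learn about the deleted points, and may even reconstruct the undeleted ones \cite{CKNS26}. Kaplan, Kohen, Mansour, Nissim, and Stemmer \cite{KKMNS26} therefore proposed to make two separate demands. The whole sequence of answers should be differentially private (DP) \cite{DNPR10}. It should also be \emph{retroactive} \cite{DIL07}, meaning that the joint distribution of the present and future answers is determined by the surviving data.

They showed that the two demands are compatible for linear statistics, sparse histograms, and clustering. All three solutions add noise to counters and post process the result. A general learning algorithm has no such structure, and for it they offer two partial solutions. The first starts from an algorithm that is already continually private, needs answers to which noise can be added, and makes each single answer approximately retroactive. The second is exact, but it reruns the algorithm in every round, and so the amount of data it needs grows as the square root of the number of rounds that a point may survive. Cohen et al.\ \cite{CDK26} then found a function whose additive error grows from polylogarithmic to polynomial in the horizon when retroactivity is imposed. This leaves open whether the definition is suitable for machine learning in general.

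\begin{question}\label{q:main}
Can everything that can be privately learned also be privately unlearned? If so, how much more data does this take?
\end{question}

\subsection{Our contributions}

We answer the first part of Question~\ref{q:main} in the affirmative. For a training set that undergoes deletions, we answer the second part up to logarithmic factors.

Our results concern \emph{statistical tasks}, in which the acceptable answers are determined by a distribution. Classification, risk minimization, parameter estimation, and synthetic data generation are all of this form. A one shot algorithm receives samples from the distribution. A dynamic algorithm must answer for the empirical distribution of the surviving points, whenever enough of them survive. Its input is a worst case sequence, with no distributional assumption and no bound on the number of deletions.

\paragraph{Exact retraining under deletions.} We start with the classical setting of unlearning, in which a training set is collected and then shrinks.

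\begin{theorem}[Informal version of Theorem~\ref{thm:sampler}]
Let $M$ be any one shot DP algorithm on $m$ samples. Under deletions, there is an $(\eps,\delta)$-private and exactly retroactive algorithm whose answer is distributed exactly as $M$ applied to $m$ random survivors, at every round with at least $O(m^{3/2}\log^{5/2}(T/\delta)/\eps)$ survivors.
\end{theorem}

The algorithm draws a Poisson process of candidate answers before seeing the data. It scores each candidate by its log probability under retraining, adds tree noise to the scores, and releases the winner. The noise does not change the distribution of the winner. Privacy holds because few candidates compete at any round, and because subsampling makes log probabilities smooth to \emph{second} order, so the influence of one point changes slowly as other points are deleted.

\paragraph{Arbitrary insertions and deletions.} With insertions, an old point must be used together with an unbounded supply of new data, so it may effectively take part in $T$ unrelated computations. We show that the cost of the horizon remains polylogarithmic.

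\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
If a statistical task over a finite domain $\X$ has a one shot DP algorithm on $m$ samples, then it has an $(\eps,\delta)$-private and exactly retroactive algorithm for arbitrary insertions and deletions that needs $\mathrm{poly}(m,\log|\X|,\log(T/\delta))/\eps$ survivors.
\end{theorem}

In this generality a polynomial dependence on $\log|\X|$ is needed even without retroactivity (Remark~\ref{rem:domain}). For binary classification the domain size can be dispensed with, which gives a characterization.

\begin{theorem}[Informal version of Theorem~\ref{thm:littlestone}]
A concept class can be learned privately and retroactively from $\mathrm{polylog}(T/\delta)$ survivors if and only if its Littlestone dimension is finite.
\end{theorem}

\paragraph{The price of forgetting.} The weakest form of retroactivity constrains one answer at a time, and only approximately. This is the usual requirement in approximate unlearning, and for scalar answers it is nearly free \cite{KKMNS26}. We show that for general tasks it already forces the full overhead of our exact construction.

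\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
There is a statistical task that can be solved privately from $\widetilde O(m)$ points, both in one shot and under deletions, but for which every private and marginally approximately retroactive algorithm needs $\Omega(m^{3/2})$ points under deletions.
\end{theorem}

Our constructions are information theoretic. They use the output probabilities of $M$, and we make no claim about running time. As in the main definition of \cite{KKMNS26}, input sequences are fixed in advance. The polynomial in Theorem~\ref{thm:main} has large degree, and we do not know the optimal one.

\subsection{Related work}

The closest works are \cite{KKMNS26} and \cite{CDK26}. The lower bound of \cite{CDK26} concerns estimating frequencies in $N$ points to within $o(N^{-1/4})$, so it is consistent with a polynomial overhead in data. It uses repeated insertions and the joint distribution of many answers, whereas ours uses only deletions and single answers. Without retroactivity, Jain et al.\ \cite{JRSS23} proved polynomial lower bounds for continual release, and Li, Wang, and Ye \cite{LWY26} avoided them for selection problems by allowing relative error. Qiu and Yi \cite{QY25} answer linear queries under insertions and deletions. We use their partition of the data into sets that only shrink. They handle each set by subtracting estimates computed from the deleted points, a step that need not be retroactive.

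Representing distributions by a shared Poisson process is a standard form of correlated sampling \cite{LE18,AS19}. The invariance of this process under independent perturbations underlies the Brown--Resnick process \cite{BR77}, and Liu et al.\ \cite{LCOL24} used a randomized Poisson representation to compress one shot local DP mechanisms exactly. Couplings of successive output distributions have also been used for unlearning \cite{UMRRA21} and for private online learning \cite{AKLT24}. Our contribution in Section~\ref{sec:sampler} is the combination with the tree mechanism \cite{DNPR10,CSS11} and its second order analysis.

Section~\ref{sec:dynamic} uses the theorem of Bun et al.\ \cite{BGH23} that privacy implies replicability \cite{ILPS22}; we include a short proof of the form we need. The last step of our lower bound is a fingerprinting argument \cite{BUV14,DSSUV15,SU17}.

\section{The model and the definitions}\label{sec:model}

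We work in the model of \cite{KKMNS26}. The domain $\X$ and the answer space $\Y$ are countable, and the horizon $T\ge2$ is a power of two. An input sequence $S$ specifies a finite multiset of updates for each round. Adding $x$ at round $t$ creates a copy of the \emph{stamped point} $(t,x)$. A deletion names a stamped point and removes one copy of it, if there is one. Within a round, additions come first. We write $\Data_\ell(S)$ for the multiset of stamped points present after round $\ell$, and $P_\ell$ for the empirical distribution of their values. A dynamic algorithm releases an answer $a_\ell$ after each round.

Let $L=\log_2T+1$. The \emph{nodes} are the dyadic intervals of $[T]$, arranged in $L$ levels, and $\Cov(\ell)$ is the canonical partition of $[1,\ell]$ into at most $L$ nodes. We identify distributions with probability vectors, and $\|\cdot\|$ is the $\ell_1$ norm. Asymptotic notation hides only universal constants.

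\subsection{Privacy}

We write $X\approx_{(\eps,\delta)}Y$ if $\Pr[X\in B]\le e^\eps\Pr[Y\in B]+\delta$ for all events $B$, and likewise with $X$ and $Y$ exchanged. A one shot algorithm $M:\X^m\to\Y$ is $(\eps,\delta)$-DP if $M(\bx)\approx_{(\eps,\delta)}M(\bx')$ whenever $\bx,\bx'$ differ in one entry.

\begin{definition}[Privacy \cite{DNPR10,KKMNS26}]
Two sequences are \emph{neighboring} if they differ by the presence of one update. A dynamic algorithm is \emph{$(\eps,\delta)$-private} if its transcripts $(a_1,\dots,a_T)$ on any two neighboring sequences satisfy $\approx_{(\eps,\delta)}$.
\end{definition}

We use two facts from the analysis of the tree mechanism in \cite[Section~3]{KKMNS26}.

\begin{fact}\label{fact:window}
Any two neighboring sequences can be named $S,S'$ so that, for some stamped point $(t^*,x^*)$ and some interval $W$ of rounds, $\Data_\ell(S')$ equals $\Data_\ell(S)$ plus one copy of $(t^*,x^*)$ for $\ell\in W$, and equals $\Data_\ell(S)$ otherwise.
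\end{fact}

\begin{fact}[Counters]\label{fact:counter}
Draw an independent $\mathrm{Lap}(2L/\eps)$ variable for each node. At round $\ell$, release the number of survivors with stamps in a fixed set, plus the variables of the nodes in $\Cov(\ell)$. This is $(\eps,0)$-private, and at each round the error is at most $(2L^2/\eps)\ln(L/\beta)$ with probability $1-\beta$.
\end{fact}

\subsection{Retroactivity}

\begin{definition}[Retroactivity \cite{DIL07,KKMNS26}]
Sequences $S,S'$ \emph{unite at $i$} if $\Data_\ell(S)=\Data_\ell(S')$ for all $\ell\ge i$. An algorithm is \emph{retroactive} if $(a_i,\dots,a_T)$ has the same distribution on any two such sequences. It is \emph{$(\alpha,\beta)$-marginally approximately retroactive} if, for each $\ell\ge i$, the two versions of $a_\ell$ satisfy $\approx_{(\alpha,\beta)}$.
\end{definition}

Call an algorithm \emph{seeded} if $a_\ell$ is a fixed function of $\ell$, of $\Data_\ell(S)$, and of a random seed drawn independently of the input. On uniting sequences, the same seed gives the same answers from round $i$ on. Hence seeded algorithms are retroactive. They are even history independent \cite{NT01}, as their state can be taken to be the seed and the current data.

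\subsection{Statistical tasks}

\begin{definition}
A \emph{statistical task} specifies, for each distribution $P$ on $\X$, the answers that are \emph{valid} for $P$. A one shot algorithm $M$ solves it \emph{from $m$ samples with failure $\beta$} if for every $P$, its answer on $\bx\sim P^m$ is valid for $P$ with probability at least $1-\beta$. A dynamic algorithm solves it \emph{from $n$ survivors with failure $\beta$} if for all $S$ and $\ell$ with $|\Data_\ell(S)|\ge n$, the answer $a_\ell$ is valid for $P_\ell$ with probability at least $1-\beta$.
\end{definition}

Our bounds are polylogarithmic in $1/\beta$, so simultaneous validity follows by a union bound. Given $M$, let $F(P)$ be the distribution of $M(\bx)$ for $\bx\sim P^m$. Thus $F(P_\ell)$ is the result of retraining at round $\ell$. A sequence is \emph{deletion only} if all of its additions are in round $1$.

\section{Exact retraining under deletions}\label{sec:sampler}

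Fix an interval $V$ of rounds, which we call a \emph{cohort}. For $\ell\ge\max V$, let $D_\ell$ be the multiset of values of the survivors with stamps in $V$. These multisets only shrink. The deletion only setting is the case $V=\{1\}$. Given a threshold $n$, let $\nu(D)=\max\{n,|D|\}$, and let $\bar P_D$ be the empirical distribution of $D$ after padding it to size $\nu(D)$ with copies of a fixed point $x_0$.

\paragraph{The construction.}
Let $\Lambda=\ln(T/\delta)$, and let $K=C_1\Lambda$ for a large constant $C_1$. The seed has two parts. First, for each $y\in\Y$ we draw an independent Poisson process of rate $1$ on $(0,\infty)$. Each point is a \emph{candidate} $i$, with a label $y_i$ and a position $t_i$. Second, for each candidate $i$ and node $v$ we draw an independent $Z_{i,v}\sim\mathcal N(0,\sigma^2)$, where $\sigma^2=1/(LK)$. For a distribution $p$ on $\Y$, define the \emph{score} and the \emph{noise} of $i$ by
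\[
\phi_i(p)=\ln\frac{K\,p(y_i)}{t_i}\in[-\infty,\infty),\qquad Z_i(\ell)=\sum_{v\in\Cov(\ell)}Z_{i,v}.
\]
Algorithm $\A_{M,V,n}$ releases $\bot$ before round $\max V$. From then on, at round $\ell$ it sets $p_\ell=F(\bar P_{D_\ell})$ and releases the label of the candidate maximizing
\[
\phi_i(p_\ell)+Z_i(\ell).
\]

\begin{theorem}\label{thm:sampler}
There are constants $c,C>0$ for which the following holds. Let $\eps\in(0,1)$ and $\delta\in(0,1/2)$, let $M:\X^m\to\Y$ be $(1,\delta_0)$-DP with $\delta_0\le c\,\eps(\delta/T)^2$, and let $n\ge C\,m^{3/2}\ln^{5/2}(T/\delta)/\eps$ be an integer. Then:
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item $\A_{M,V,n}$ is seeded, and hence retroactive.
\item For every $\ell\ge\max V$, the answer $a_\ell$ has distribution exactly $F(\bar P_{D_\ell})$.
\item $\A_{M,V,n}$ is $(\eps,\delta)$-private.
\end{enumerate}
In particular, if $M$ solves a task with failure $\beta$, then $\A_{M,\{1\},n}$ solves it on deletion only sequences from $n$ survivors with failure $\beta$.
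\end{theorem}

The privacy proof compares the influence of one point at two different rounds. Four finitely supported distributions $P,P',Q,Q'$ on $\X$ form a \emph{$(\gamma,\lambda)$-square} if, with $u=P'-P$ and $u'=Q'-Q$,
\[
m\|u\|\le\gamma,\qquad m\|u'\|\le\gamma,\qquad m\|Q-P\|\le\lambda,\qquad m\|u-u'\|\le\gamma\lambda.
\]
We write $p,p',q,q'$ for their images under $F$.

\begin{lemma}[Second order smoothness]\label{lem:smooth}
Let $M$ be $(1,\delta_0)$-DP. For every $(\gamma,\lambda)$-square with $\gamma,\lambda\le1$, there is a function $\xi\ge0$ on $\Y$ with $\|\xi\|=O(\delta_0)$ such that, pointwise,
\begin{gather*}
|p'-p|,\ |q'-q|\le O(\gamma)\,p+\xi,\qquad |q-p|\le O(\lambda)\,p+\xi,\\
|p'-p-q'+q|\le O(\gamma\lambda)\,p+\xi.
\end{gather*}
\end{lemma}

\begin{proof}
Write $g\preceq h$ if $\sum_y\max\{0,g(y)-h(y)\}=O(\delta_0)$. For $s_1,s_2\in[0,1]$, let
\[
R=(1-s_2)(P+s_1u)+s_2(Q+s_1u'),\qquad f(s_1,s_2)=F(R).
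\]
Then $R$ is a distribution, with $m\|\partial_1R\|\le\gamma$, $m\|\partial_2R\|\le2\lambda$, and $m\|\partial_1\partial_2R\|\le\gamma\lambda$.

Let $f_{j,x}$ be the distribution of $M$ when entry $j$ is fixed to $x$ and the others are drawn from $R$. Define $f_{j,x,j',x'}$ similarly, with two fixed entries. Privacy of $M$ gives $f_{j,x}\preceq ef$ and $f_{j,x,j',x'}\preceq e^2f$. By the product rule,
\begin{align*}
\partial_af&=\sum_{j,x}\partial_aR(x)\,f_{j,x}\qquad(a=1,2),\\
\partial_1\partial_2f&=\sum_{j,x}\partial_1\partial_2R(x)\,f_{j,x}+\sum_{j\ne j'}\sum_{x,x'}\partial_1R(x)\,\partial_2R(x')\,f_{j,x,j',x'}.
\end{align*}
Hence, uniformly on $[0,1]^2$,
\begin{equation}\label{eq:derivatives}
|\partial_1f|\preceq e\gamma f,\qquad|\partial_2f|\preceq2e\lambda f,\qquad|\partial_1\partial_2f|\preceq(e+2e^2)\gamma\lambda f.
\end{equation}
Apply Gr\"onwall's inequality to each coordinate $y$ along the path $(0,0)\to(s_1,0)\to(s_1,s_2)$, and sum the error terms over $y$. This gives $f(s_1,s_2)\preceq e^{3e}p$. We may therefore replace $f$ by $e^{3e}p$ on the right sides of \eqref{eq:derivatives}. Integrating the first two bounds along the sides of the unit square, and the third over its interior, gives the four claimed inequalities in the sense of $\preceq$. Let $\xi$ be the sum of their four excesses.
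\end{proof}

To discard candidates that have no chance of winning, we clip the scores smoothly. Let $\chi(s)=1/2$ for $s\le0$, $\chi(s)=(1+s^2)/2$ for $0\le s\le1$, and $\chi(s)=s$ for $s\ge1$. Both $\chi$ and $\chi'$ are $1$-Lipschitz, so all reals $a,a',b,b'$ satisfy
\begin{equation}\label{eq:clip}
|\chi(a')-\chi(a)-\chi(b')+\chi(b)|\le|a'-a-b'+b|+|b'-b|\cdot|a-b|.
\end{equation}
Indeed, replacing $a'$ by $a+b'-b$ costs the first term, and what remains is $\int_0^{b'-b}(\chi'(a+s)-\chi'(b+s))\,ds$. Put $G_i(p)=\chi(\phi_i(p))$, and call $i$ \emph{active for $p$} if $\phi_i(p)>0$.

\begin{lemma}\label{lem:clipped}
There is a constant $c_0>0$ such that the following holds for every $(\gamma,\lambda)$-square and every $\eta>0$ with $\gamma,\lambda,\eta\le c_0$. With probability $1-O(K\delta_0/\eta)$, all candidates satisfy
\[
|G_i(p')-G_i(p)|=O(\gamma+\eta),\qquad|G_i(p')-G_i(p)-G_i(q')+G_i(q)|=O(\gamma\lambda+\eta).
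\]
\end{lemma}

\begin{proof}
Take $\xi$ from Lemma~\ref{lem:smooth}, and call $y$ \emph{bad} if $\xi(y)>\eta p(y)$. The bad labels have mass $O(\delta_0/\eta)$ under $p$. The same holds under $p',q,q'$, since each is at most $2p+2\xi$. The expected number of candidates with label $y$ that are active for $p$ is $Kp(y)$. So, with the stated probability, no candidate with a bad label is active for any of the four distributions.

If a candidate is active for none of them, both expressions vanish. Otherwise its label is not bad, and we evaluate the four distributions at this label. By Lemma~\ref{lem:smooth} the four values lie in $[p/2,2p]$, and so they are positive. Also $|\ln(p'/p)|,|\ln(q'/q)|=O(\gamma+\eta)$ and $|\ln(q/p)|=O(\lambda+\eta)$. This gives the first bound. Moreover,
\[
\Big|\frac{p'}p-\frac{q'}q\Big|=\Big|\frac{p'-p-q'+q}{p}+\frac{(q'-q)(q-p)}{pq}\Big|=O(\gamma\lambda+\eta).
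\]
Both ratios lie in $[1/4,4]$, so their logarithms also differ by $O(\gamma\lambda+\eta)$. Now apply \eqref{eq:clip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
\emph{Retroactivity.} The answer is determined by $\ell$, by $D_\ell$, and by the seed.

\emph{Distribution of the answers.} The winner minimizes $t_ie^{-Z_i(\ell)}/p_\ell(y_i)$. By the marking and mapping theorems, these values for the label $y$ form a Poisson process of rate $\mu\,p_\ell(y)$, where $\mu=\E e^{Z_i(\ell)}$ does not depend on $y$. The minima for the different labels are thus independent exponential variables with rates $\mu\,p_\ell(y)$. So there is almost surely a unique winner, and its label is $y$ with probability $p_\ell(y)$.

\emph{Privacy.} Fix $S,S'$ as in Fact~\ref{fact:window}. We may assume $t^*\in V$. For the analysis, give every round before $\max V$ the dataset of round $\max V$, and release an answer at these rounds as well. This only reveals more. We then have $D_1\supseteq\dots\supseteq D_T$ under $S$. Under $S'$ we have $D_\ell+x^*$ on an interval $W$ and $D_\ell$ elsewhere. Let $p_\ell,p'_\ell$ be the corresponding distributions on $\Y$.

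\emph{Step 1: passing to finitely many candidates.} Let $\K$ be the set of candidates that are active for at least one of these $2T$ distributions, so $\E|\K|\le2TK$. The \emph{clipped run} on $S$ releases the label of the $i\in\K$ maximizing $G_i(p_\ell)+Z_i(\ell)$, or $\bot$ if $\K$ is empty. The clipped run on $S'$ uses $p'_\ell$ and the same set $\K$. We claim that each clipped run equals the true run except with probability $\delta/10$.

Fix $\ell$. The finite scores $\phi_i(p_\ell)$ form a Poisson process with intensity $Ke^{-s}\,ds$, and each noise $Z=Z_i(\ell)$ has variance at most $1/K$. Consider the following events.
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item Some score exceeds $3$. This fails with probability $\exp(-K/e^3)$.
\item Every $i\in\K$ has $|Z_i(\ell)|\le1$. This fails with probability at most $4TKe^{-K/2}$.
\item No candidate with score at most $0$ has noisy score above $1$. The expected number of violators is $K\,\E\max\{0,e^{Z-1}-1\}\le K\,\E e^{K(Z-1)}\le Ke^{-K/2}$.
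\end{itemize}
When all three hold, the maximum exceeds $2$ in both runs, and it can be attained only by a candidate with score above $1$. Such candidates lie in $\K$ and are unaffected by clipping. For large $C_1$, a union bound over $\ell$ proves the claim.

\emph{Step 2: the clipped run is a Gaussian mechanism.} Condition on the candidates, but not on their noises. Put $g_i(\ell)=G_i(p_\ell)$ and $g_i(0)=0$. Consider the vector with one entry
\[
g_i(\ell_2)-g_i(\ell_1)+Z_{i,v}
\]
for each $i\in\K$ and each node $v=(\ell_1,\ell_2]$. Summing over $v\in\Cov(\ell)$ recovers $G_i(p_\ell)+Z_i(\ell)$. So the clipped run is a function of this vector, and the function is the same for $S$ and $S'$. Let $\Delta_i(\ell)=G_i(p'_\ell)-G_i(p_\ell)$ and $\Delta_i(0)=0$. The squared Euclidean distance between the means of the two vectors is
\[
\Gamma=\sum_{v=(\ell_1,\ell_2]}\ \sum_{i\in\K}\big(\Delta_i(\ell_2)-\Delta_i(\ell_1)\big)^2.
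\]

\emph{Step 3: bounding $\Gamma$.} Let $\eta=c_1\eps/(\Lambda^2\sqrt T)$ for a small constant $c_1$. We will apply Lemma~\ref{lem:clipped} to at most $3T$ squares, all determined by $S,S'$. We also require that each of the $2T$ distributions have at most $2K$ active candidates. For small $c$, the probability that any of these requirements fails is at most
\[
O(TK\delta_0/\eta)+2Te^{-K/3}\le\delta/4,
\]
where we used $\Lambda^3\sqrt{\delta/T}=O(1)$. Assume that none fails. Then each node contributes at most $8K$ nonzero terms to $\Gamma$.

Writing $\mathbf 1_x$ for the point mass at $x$, we have
\begin{equation}\label{eq:influence}
\bar P_{D+x^*}-\bar P_D=
\begin{cases}
(\mathbf 1_{x^*}-\bar P_D)/(|D|+1)&\text{if }|D|\ge n,\\
(\mathbf 1_{x^*}-\mathbf 1_{x_0})/n&\text{if }|D|<n.
\end{cases}
\end{equation}
Outside $W$ we have $\Delta_i(\ell)=0$. For $\ell\in W$, Lemma~\ref{lem:clipped} with $Q=P$ and $Q'=P'$ gives
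\begin{equation}\label{eq:first}
|\Delta_i(\ell)|=O\big(m/\nu(D_\ell)+\eta\big).
\end{equation}
Call a node $(\ell_1,\ell_2]$ \emph{regular} if $\ell_1,\ell_2\in W$ and the sizes $|D_{\ell_1}|,|D_{\ell_2}|$ are both at least $n$ or both below $n$. Since $W$ is an interval and the sizes never increase, at most three other nodes per level have $\ell_1$ or $\ell_2$ in $W$. By \eqref{eq:first}, their terms are $O(m^2/n^2+\eta^2)$.

Now take a regular node. Let $k=|D_{\ell_1}|-|D_{\ell_2}|$ and $\nu_j=\nu(D_{\ell_j})$, and set
\[
\gamma=2m/\nu_2,\qquad\lambda=2mk/\nu_1.
\]
We have $\|\bar P_{D_{\ell_1}}-\bar P_{D_{\ell_2}}\|\le2k/\nu_1$. The vectors \eqref{eq:influence} at the two rounds are equal if both sizes are below $n$, and otherwise their distance is at most
\[
\frac{2k/\nu_1}{\nu_1+1}+2\Big(\frac1{\nu_2+1}-\frac1{\nu_1+1}\Big)\le\frac{4k}{\nu_1\nu_2}\le\frac{\gamma\lambda}m.
\]
So the four empirical distributions at rounds $\ell_1,\ell_2$ form a $(\gamma,\lambda)$-square. Using Lemma~\ref{lem:clipped} if $\lambda\le c_0$, and \eqref{eq:first} otherwise, each term of this node is $O(\gamma^2\min\{\lambda,1\}+\eta^2)$. We charge it to the deletions made during the node:
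\[
\gamma^2\min\{\lambda,1\}\le64\sum_{h=|D_{\ell_2}|+1}^{|D_{\ell_1}|}\Big(\frac m{\max\{n,h\}}\Big)^3.
\]
This holds because each of the first $\min\{k,\lceil\nu_2/m\rceil\}$ summands is at least $(m/2\nu_2)^3$. Different nodes of one level have disjoint ranges of $h$, and the sum over all $h\ge1$ is at most $2m^3/n^2$. There are fewer than $2T$ nodes, so
\[
\frac{\Gamma}{\sigma^2}=O\Big(LK^2\Big(\frac{Lm^3}{n^2}+T\eta^2\Big)\Big)=O\Big(\frac{\Lambda^4m^3}{n^2}+\Lambda^3T\eta^2\Big).
\]
For large $C$ and small $c_1$, this is less than $\eps^2/(2\ln(5/\delta))$. By the guarantee of the Gaussian mechanism \cite[Theorem~A.1]{DR14}, the clipped runs satisfy $\approx_{(\eps,\delta/4)}$ given the candidates. Removing the conditioning and returning to the true runs, the additive term becomes at most $\delta/4+\delta/4+(1+e^\eps)\delta/10\le\delta$.
\end{proof}

\section{Arbitrary insertions and deletions}\label{sec:dynamic}

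At round $\ell$, the nodes of $\Cov(\ell)$ split the survivors into at most $L$ cohorts that only shrink \cite{QY25}. Running $M$ on each cohort is not enough, because valid answers for the parts need not determine a valid answer for their union. Instead, each cohort will maintain a synthetic distribution on \emph{tuples} of points, accurate in every context that the other cohorts could supply.

\subsection{Merging cohorts}

Let $\Q$ be a family of predicates on $\X^r$. Call it \emph{closed} if every nonconstant predicate obtained from a member of $\Q$ by hard wiring some coordinates is again in $\Q$. For $r=1$ every family is closed. An \emph{$(s,\alpha,\beta,\delta_0)$-sanitizer} for $\Q$ is a $(1,\delta_0)$-DP algorithm that takes $s$ samples from any distribution on $\X^r$ and returns a nonempty finite multiset of tuples. With probability $1-\beta$, every predicate in $\Q$ must have the same probability, up to $\alpha$, under the distribution and under the multiset.

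\begin{lemma}\label{lem:merge}
There is a constant $c>0$ for which the following holds. Let $\alpha,\beta,\eps,\delta\in(0,1/2)$, and let $\Q$ be closed and have an $(s,\alpha,\beta/2L,c\,\eps\delta^2/T^3)$-sanitizer. There are a threshold
\[
n=O\big(r^{5/2}s^{3/2}\ln^5(T/\beta\delta)/(\alpha\eps)\big)
\]
and a seeded $(\eps,\delta)$-private algorithm releasing distributions $H_\ell$ on $\X^r$, such that at each round with at least $n$ survivors, with probability $1-\beta$,
\[
|H_\ell(q)-P_\ell^{\,r}(q)|\le(\min\{r,L\}+1)\,\alpha\qquad\text{for all }q\in\Q.
\]
\end{lemma}

\begin{proof}
View the sanitizer as a DP algorithm on $rs$ points. For each node $V$, apply Theorem~\ref{thm:sampler} to it with cohort $V$ and privacy $(\eps/2L,\delta/L)$. Writing $\Lambda=\ln(T/\beta\delta)$, this needs a threshold $n_0=O((rs)^{3/2}L\Lambda^{5/2}/\eps)$. Also maintain an $(\eps/2L,0)$-private counter for each cohort. All seeds are independent.

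At round $\ell$, each $V\in\Cov(\ell)$ supplies a multiset $H_V$ of tuples and a noisy size, which we raise to $1$ if it is smaller. Let $\hat w_V$ be these sizes, normalized to sum to $1$. The distribution $H_\ell$ is sampled as follows. Draw $V_1,\dots,V_r$ independently from $\hat w$, draw one independent uniform tuple $\bx^V\in H_V$ for each $V$, and return $(\bx^{V_1}_1,\dots,\bx^{V_r}_r)$.

\emph{Retroactivity and privacy.} Every component is seeded, and $H_\ell$ depends only on their current answers. A stamp belongs to $L$ nodes, so basic composition gives $(\eps,\delta)$-privacy.

\emph{Utility.} Let $N\ge n$ be the number of survivors, and let $\bar P_V$ be the padded empirical distribution of cohort $V$. By part~2 of Theorem~\ref{thm:sampler} and Fact~\ref{fact:counter}, the following holds for all $V\in\Cov(\ell)$ with probability $1-\beta$: the multiset $H_V$ agrees with $\bar P_V^{\,r}$ on $\Q$ up to $\alpha$, and the noisy size has error at most $E=O(L\Lambda^3/\eps)$.

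Fix $V_1,\dots,V_r$, which name at most $\min\{r,L\}$ cohorts. One cohort at a time, replace $\bx^V$ by a sample from $\bar P_V^{\,r}$. Given the other tuples, any $q\in\Q$ is a function of $\bx^V$ that is constant or belongs to $\Q$. So each replacement changes the probability of $q$ by at most $\alpha$. After all the replacements, and averaging over $V_1,\dots,V_r$, the output has distribution $\hat P^{\,r}$, where $\hat P=\sum_V\hat w_V\bar P_V$.

Finally, $\hat w$ is within total variation distance $LE/N$ of the true proportions, and the padded cohorts hold at most $Ln_0$ points. Hence $\TV(\hat P^{\,r},P_\ell^{\,r})\le rL(E+n_0)/N$. This is at most $\alpha$ for $n=\lceil rL(E+n_0)/\alpha\rceil$.
\end{proof}

\subsection{A compiler for every private algorithm}

Sanitizers estimate probabilities only up to an additive error, and every single answer of $M$ may have a tiny probability. We therefore use shared randomness to concentrate $M$ on one answer. The next lemma is a form of the reduction from privacy to replicability \cite{BGH23}.

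\begin{lemma}\label{lem:replicable}
Let $M:\X^m\to\Y$ be $(1,\delta_0)$-DP and let $r\ge2m$. There is a random function $R:\X^r\to\Y$ such that for every $P$ and independent $\bx,\bx'\sim P^r$, the value $R(\bx)$ has distribution $F(P)$, and
\[
\Pr[R(\bx)\ne R(\bx')]\le2\sqrt{2em^2/r+2m\delta_0}.
\]
\end{lemma}

\begin{proof}
Let $f_\bx$ be the distribution of $M$ on $m$ entries of $\bx$ drawn without replacement, so that $\E f_\bx=F(P)$. Draw independent standard exponential variables $E_y$, and let $R(\bx)$ minimize $E_y/f_\bx(y)$. Then $R(\bx)\sim f_\bx$. Under this rule, two distributions $f,f'$ both select a given $y$ in their common support with probability
\[
\Big(\sum_z\max\Big\{\frac{f(z)}{f(y)},\frac{f'(z)}{f'(y)}\Big\}\Big)^{-1}\ge\frac{\min\{f(y),f'(y)\}}{1+\TV(f,f')}.
\]
So they disagree with probability at most $2\,\TV(f,f')\le2\|\sqrt f-\sqrt{f'}\|_2$.

Suppose that $f,f'$ come from tuples differing in one entry, and let $\gamma=m/r\le1/2$. Conditioning on whether this entry is drawn gives $f=(1-\gamma)g+\gamma h$ and $f'=(1-\gamma)g+\gamma h'$. Swapping the entry with a random undrawn one shows that $\max\{h,h'\}\le eg+\xi$ for some $\xi\ge0$ with $\|\xi\|\le2\delta_0$. Since $f+f'\ge g$,
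\[
\|\sqrt f-\sqrt{f'}\|_2^2\le\sum_y\frac{(f-f')^2}{f+f'}\le\sum_y\big(e\gamma|f-f'|+\gamma\xi\big)\le2e\gamma^2+2\gamma\delta_0.
\]
For independent $\bx,\bx'$, the Efron--Stein inequality applied to each $\sqrt{f_\bx(y)}$ now gives $\E\|\sqrt{f_\bx}-\sqrt{f_{\bx'}}\|_2^2\le r(2e\gamma^2+2\gamma\delta_0)$. Jensen's inequality finishes the proof.
\end{proof}

We also use the sanitizer of Blum, Ligett, and Roth \cite{BLR08}. Together with Hoeffding's inequality, it gives every finite family $\Q$ on a finite universe $\mathcal U$ an $(s,\alpha,\beta,0)$-sanitizer with
\begin{equation}\label{eq:blr}
s=O\big((\log|\mathcal U|\log|\Q|+\log(1/\beta))/\alpha^3\big).
\end{equation}

\paragraph{The construction.}
Given $\kappa,\beta\in(0,1/2)$, let $\theta=\kappa/8$, $r=\lceil16em^2/\theta^4\rceil$, and $J=\lceil\log_2(2/\beta)\rceil$. Draw independent functions $R_1,\dots,R_J$ from Lemma~\ref{lem:replicable} as part of the seed. Let $\Q$ consist of the predicates ``$R_j(\bx)=y$'', for $y$ in the range of $R_j$, and of everything obtained from them by hard wiring coordinates. Run the algorithm of Lemma~\ref{lem:merge} with the sanitizer \eqref{eq:blr}, accuracy $\alpha=\theta/(L+1)$, and failure probability $\beta/2$. At round $\ell$, find the first $j$ for which some $y$ satisfies
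\[
\Pr_{\bx\sim H_\ell}[R_j(\bx)=y]\ge1-2\theta,
\]
and release this $y$. If there is no such $j$, release a fixed answer.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ for which the following holds. Let $\X$ be finite, let $\eps,\delta,\beta,\kappa\in(0,1/2)$, and let $M:\X^m\to\Y$ be $(1,\delta_0)$-DP with $\delta_0\le c\kappa^4/m$. The algorithm above satisfies:
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item It is seeded, and hence retroactive.
\item It is $(\eps,\delta)$-private.
\item For some $n=\mathrm{poly}(m,\log|\X|,1/\kappa,\log(T/\beta\delta))/\eps$, on every input sequence and at every round with at least $n$ survivors,
\[
\Pr[a_\ell\in B]\le(1+\kappa)\,F(P_\ell)(B)+\beta\qquad\text{for all }B\subseteq\Y.
\]
\end{enumerate}
In particular, $a_\ell$ is within total variation distance $\kappa+\beta$ of retraining. If $M$ solves a task with failure $\beta_0$, then the algorithm solves it from $n$ survivors with failure $2\beta_0+\beta$.
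\end{theorem}

\begin{proof}
\emph{Retroactivity and privacy.} The functions $R_j$ are independent of the input. For every choice of them, $a_\ell$ is a function of $H_\ell$, and Lemma~\ref{lem:merge} applies.

\emph{Utility.} The family $\Q$ is closed, and $|\Q|\le J\,|\X|^r(|\X|+1)^r$. So \eqref{eq:blr} gives $s=O(r^2\log^2|\X|\log(T/\beta)/\alpha^3)$, and the threshold of Lemma~\ref{lem:merge} has the stated form.\footnote{For constant $\kappa$ it is $O(m^{11}\log^3|\X|\log^{12}(T/\beta\delta)/\eps)$. The exponents have not been optimized.}

Let $\pi_j$ be the distribution of $R_j(\bx)$ for $\bx\sim P_\ell^{\,r}$, given $R_j$. The $\pi_j$ are independent, with mean $F(P_\ell)$. For small $c$, Lemma~\ref{lem:replicable} gives
\[
\E\big[1-\max_y\pi_j(y)\big]\le\E\Big[1-\sum_y\pi_j(y)^2\Big]\le\theta^2.
\]
Call $j$ \emph{diffuse} if $\max_y\pi_j(y)<1-\theta$. By Markov's inequality, this has probability at most $\theta$.

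Except with probability $\beta/2$, the distribution $H_\ell$ estimates every $\pi_j(y)$ up to $\theta$. In this event the algorithm skips only diffuse indices, and if it releases an element of $B$ at index $j$ then $\pi_j(B)\ge1-3\theta$. By independence and Markov's inequality,
\[
\Pr[a_\ell\in B]\le\frac\beta2+\theta^J+\sum_{j\ge1}\theta^{j-1}\,\frac{F(P_\ell)(B)}{1-3\theta}\le\beta+\frac{F(P_\ell)(B)}{1-4\theta}.
\]
Finally, $1/(1-4\theta)\le1+\kappa$.
\end{proof}

\begin{remark}[The domain size]\label{rem:domain}
The sequential embedding of \cite{JRSS23} shows that $\log|\X|$ cannot be removed. Let $\X=[d]\cup\{\pm1\}^d$. If half of the mass is on one index $j$ and the rest is on vectors, the task is to estimate the mean of coordinate $j$ of the vectors up to $1/10$. Otherwise every answer is valid. One shot privacy needs $O(\log(1/\beta))$ samples. Now insert $n$ vectors, and in round $j$ let exactly $n$ copies of the index $j$ be present. With $T=d$ and $\beta=1/3T$, a dynamic algorithm estimates all $d$ means. For $\eps=O(1)$ and $\delta=o(1/n)$ this requires $n=\widetilde\Omega(\sqrt d)$ \cite{BUV14}.
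\end{remark}

\subsection{A case study: binary classification}

Let $\HH$ be a countable class of binary classifiers on a countable domain, and let $\X$ be the set of labeled examples. In the task of \emph{$\alpha$-learning} $\HH$, a hypothesis $h\in\HH$ is valid for $P$ if its error under $P$ is within $\alpha$ of the infimum over $\HH$. We use two known results.
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item If $\HH$ has finite Littlestone dimension, then a $(1,\delta_0)$-DP algorithm estimates the empirical errors of all $h\in\HH$ up to $\alpha$, with probability $0.9$, from $\mathrm{poly}(1/\alpha,\log(1/\delta_0))$ examples. The polynomial depends on $\HH$ \cite[Corollary~1.2]{GGKM21}.
\item If $\HH$ has a $(0.1,O(1/(n^2\log n)))$-DP PAC learner on $n$ examples, with error and failure probability $1/16$, then its Littlestone dimension is finite \cite{ALMM19}.
\end{itemize}

\begin{theorem}\label{thm:littlestone}
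The following are equivalent.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item $\HH$ has finite Littlestone dimension.
\item For all $\alpha,\eps\in(0,1/2)$ there is a polynomial $p$ such that, for all $T$ and $\beta,\delta\in(0,1/2)$, some $(\eps,\delta)$-private retroactive algorithm $\alpha$-learns $\HH$ from $p(\log(T/\beta\delta))$ survivors with failure $\beta$, under arbitrary insertions and deletions.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1, and let $\Q$ consist of the predicates ``$h$ errs on this example''. The VC dimension is finite, so empirical errors converge uniformly to true errors. Run the algorithm of \cite{GGKM21} on $O(\log(L/\beta))$ disjoint samples and take pointwise medians. With suitable accuracy parameters, this estimates all true errors up to $\alpha/20$, with probability $1-\beta/2L$. Output the first finite multiset whose errors are within $\alpha/10$ of these estimates, or a fixed multiset if there is none. By uniform convergence, one exists whenever the estimates are accurate. This is a sanitizer with accuracy $\alpha/5$. Lemma~\ref{lem:merge} with $r=1$ now estimates all errors under $P_\ell$ up to $2\alpha/5$. Release the first hypothesis whose estimate is within $\alpha/5$ of the infimum.

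Assume 2. Take $T=2$ and small constants $\alpha,\beta,\eps$. Add $n=\mathrm{polylog}(1/\delta)$ examples in round $1$ and return $a_1$. This algorithm is $(2\eps,3\delta)$-DP. On a realizable distribution its expected empirical error is at most $\alpha+\beta$. Replacing one example by an independent copy shows that its expected true error is at most $e^{2\eps}(\alpha+\beta)+3\delta$. For small $\delta$, Markov's inequality gives a learner of the kind required by \cite{ALMM19}.
\end{proof}

\section{On the price of forgetting}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:sampler} is optimal. In our task, the algorithm selects an \emph{anchor} and then reports statistics attached to it. A private algorithm can keep its anchor until a constant fraction of the data is gone. A retroactive algorithm cannot, because an old anchor is correlated with the deleted points. Each new anchor forces it to reveal new statistics.

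\paragraph{The AnchoredMean task.}
Let $A=[4^k]$ and $d=k^2$. A point is a pair $(U,z)$, where $U\subseteq A$ and $z$ is a table with one row $z_b\in\{\pm1\}^d$ for each $b\in A$. An answer consists of an anchor $b\in A$ and a rational vector $w\in[-1,1]^d$. It is valid for $P$ if
\[
\Pr_P[b\in U]\ge\max_{b'\in A}\Pr_P[b'\in U]-\tfrac1{10}\qquad\text{and}\qquad\|w-\E_P z_b\|_\infty\le\tfrac1{10}.
\]

\begin{theorem}\label{thm:lower}
For all sufficiently large $k$ and all $\beta,\delta\in(0,1/2)$, AnchoredMean has the following properties.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item A one shot $(1,\delta)$-DP algorithm solves it from $O(k\log(k/\beta\delta))$ samples with failure $\beta$.
\item A $(1,\delta)$-private dynamic algorithm solves it on deletion only sequences from $O(k\log(kT/\beta\delta)+\log^3(T/\beta))$ survivors with failure $\beta$.
\item Let $T\ge k$, and let $\A$ be $(1,k^{-3/2})$-private and $(1,0.01)$-marginally approximately retroactive. If $\A$ solves the task on deletion only sequences from $n$ survivors with failure $0.01$, then $n=\Omega(k^{3/2})$.
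\end{enumerate}
\end{theorem}

For $T\ge k$ and $1/\delta\ge k^{3/2}$, both polynomial in $k$, parts 1 and 3 and Theorem~\ref{thm:sampler} show that the optimal number of survivors is $\widetilde\Theta(k^{3/2})$. This holds for every notion of retroactivity between the marginal approximate one and the exact one.

\begin{proof}[Proof of parts 1 and 2]
On a dataset $D$, select $b$ by the exponential mechanism applied to the counts $|\{(U,z)\in D:b\in U\}|$, and add Gaussian noise to $\sum_{(U,z)\in D}z_b$. This routine can be made $(\eps',\delta')$-DP with respect to adding, removing, or replacing a point. With probability $1-\beta/2$, the loss in the count and the $\ell_\infty$ error in the sum are both $O(k\log(k/\beta\delta')/\eps')$ \cite{DR14}. Part~1 follows by normalizing, clipping, and rounding the sum, and applying Hoeffding's inequality to all $4^k(d+1)$ relevant means.

For part~2, ignore additions after round $1$. Maintain a $(1/2,0)$-private count $\tilde N_\ell$ of the survivors, and let $n$ be a large multiple of the stated bound. Run the routine whenever $\tilde N_\ell\ge n/2$ and either it has not run yet or $\tilde N_\ell$ is at most $0.99$ times its value at the last run. Use $\eps'=n/(400\tilde N_\ell)$ and $\delta'=\delta/T$, and normalize by $\tilde N_\ell$. At other rounds repeat the last answer, or a fixed answer if there is none. For every outcome of the counter, the values $\eps'$ are bounded by a geometric series with sum $1/2$. Composition gives privacy.

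With probability $1-\beta/2$, the counter always errs by at most $n/1000$. Then at a round with at least $n$ survivors, at most $2\%$ of the points have been deleted since the last run. With probability $1-\beta/2$, that run met both conditions of validity with $0.02$ in place of $1/10$. The deletions add at most $0.04$ to each error.
\end{proof}

\begin{proof}[Proof of part 3]
\emph{The input.} Form $k$ groups of $\lceil2n/k\rceil$ points each, for a total of $N\le2n+k$ points. The points of group $j$ share a uniformly random set $U_j\subseteq A$, chosen independently for each group. Draw $\theta$ uniformly from $[-1,1]^{A\times[d]}$. Given $\theta$, the tables $z^{(1)},\dots,z^{(N)}$ have independent entries with means $\theta$. Add all the points in round $1$. Draw a uniform permutation $\pi$ of $[k]$, and for $t=1,\dots,k-1$ delete group $\pi(t)$ in round $t+1$.

The \emph{checkpoints} are the multiples of $100$ in $[0,k/2]$, and their number is $R=\Theta(k)$. For a checkpoint $t$, let $(b_t,w_t)$ be the answer in round $t+1$, when at least $n$ points survive. Call $t$ \emph{good} if:
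\begin{enumerate}[label=(G\arabic*),itemsep=1pt,topsep=3pt]
\item for all $100\le h\le k-t$, the anchor $b_t$ lies in at least $0.7h$ of the sets $U_{\pi(t+1)},\dots,U_{\pi(t+h)}$;
\item for all $100\le h\le t$, it lies in fewer than $0.7h$ of the sets $U_{\pi(t-h+1)},\dots,U_{\pi(t)}$;
\item $\langle w_t,\theta_{b_t}\rangle\ge d/5$.
\end{enumerate}
Two good checkpoints $s<t$ have different anchors, by (G1) for $s$ and (G2) for $t$, with $h=t-s$.

\emph{Most checkpoints are good.} The answer is valid with probability at least $0.99$. With probability $1-o(1)$, two further events hold. First, the sets $U_j$ have a common element, since this fails with probability $(1-2^{-k})^{4^k}$. Second, the mean $\bar z$ of the surviving tables satisfies $\langle\bar z_b,\theta_b\rangle\ge0.3d$ for all $b$. Indeed, this inner product is a sum of $d$ independent terms in $[-1,1]$ with mean $1/3$, so the event fails with probability at most $4^ke^{-\Omega(d)}$. Under these two events, a valid answer satisfies (G3), and its anchor lies in at least $90\%$ of the surviving sets.

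Given the points and everything up to round $t+1$, the order of the remaining groups is uniform. If the anchor lies in $90\%$ of their sets, Hoeffding's inequality for sampling without replacement bounds the probability that (G1) fails by
\[
\sum_{h\ge100}e^{-0.08h}<0.005.
\]

For (G2), consider the sequence that omits the additions and deletions of the first $t$ groups. It unites with the real sequence at round $t+1$. Its anchor is independent of $U_{\pi(1)},\dots,U_{\pi(t)}$, and so it lies in each of them independently with probability $1/2$. By the same sum, this anchor violates (G2) with probability less than $0.005$. For each fixed input, violating (G2) is an event in the answer space. Applying marginal retroactivity and averaging over the input, the real anchor violates (G2) with probability at most $0.005e+0.01$.

In total, each checkpoint is good with probability at least $0.96$.

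\emph{Many rows are revealed.} Define a table $O\in[-1,1]^{A\times[d]}$ from the transcript. Its row $b$ is $w_t$ for the first checkpoint with $b_t=b$, and is zero if there is none. It has at most $Rd$ nonzero entries. Let $B$ be the number of checkpoints that are not good. Each of them takes the row of at most one good checkpoint, so at least $R-2B$ rows come from good checkpoints. At most $B$ other rows are nonzero. Hence
\begin{equation}\label{eq:correlation}
\E\langle O,\theta\rangle\ge\E\big[(R-2B)\,d/5-Bd\big]\ge0.14\,Rd.
\end{equation}

\emph{Fingerprinting.} Let $\vartheta$ be uniform on $[-1,1]$, let $\zeta_1,\dots,\zeta_N$ be independent signs with mean $\vartheta$, and let $g(\vartheta)=\E[f(\zeta)\mid\vartheta]$ for any function $f$. Differentiating gives $\E[f(\zeta)\sum_i(\zeta_i-\vartheta)\mid\vartheta]=(1-\vartheta^2)g'(\vartheta)$. By integration by parts, the expectation of this quantity is $2\,\E[\vartheta f(\zeta)]$. Apply this to each entry of $O$, with all other randomness fixed. Together with \eqref{eq:correlation}, we get
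\begin{equation}\label{eq:fingerprint}
\sum_{i=1}^N\E\langle O,z^{(i)}-\theta\rangle=2\,\E\langle O,\theta\rangle\ge0.28\,Rd.
\end{equation}

Let $O'$ be the table obtained when $z^{(i)}$ is resampled given $\theta$. Given $\theta$, it is independent of $z^{(i)}$, so $\E\langle O',z^{(i)}-\theta\rangle^2\le Rd$. The two inputs differ by at most four updates, namely the addition and the deletion of each of two points. Group privacy gives $O\approx_{(4,\,32k^{-3/2})}O'$ for every fixed pair of such inputs. The inner products are at most $2Rd$ in absolute value, and $Rd\le k^3$, so
\[
\E\langle O,z^{(i)}-\theta\rangle\le e^4\,\E\big|\langle O',z^{(i)}-\theta\rangle\big|+64k^{-3/2}Rd\le119\sqrt{Rd}.
\]
Comparing with \eqref{eq:fingerprint} yields $2n+k\ge N=\Omega(\sqrt{Rd})=\Omega(k^{3/2})$.
\end{proof}

{\small
\begin{thebibliography}{KKMNS26}

\bibitem[AKLT24]{AKLT24}
H.~Asi, T.~Koren, D.~Liu, and K.~Talwar. Private online learning via lazy algorithms. In \emph{NeurIPS}, 2024.

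\bibitem[ALMM19]{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[AS19]{AS19}
O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

\bibitem[BGH$^+$23]{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[BLR08]{BLR08}
A.~Blum, K.~Ligett, and A.~Roth. A learning theory approach to non-interactive database privacy. In \emph{STOC}, 2008.

\bibitem[BR77]{BR77}
B.~M. Brown and S.~I. Resnick. Extreme values of independent stochastic processes. \emph{Journal of Applied Probability}, 14(4), 1977.

\bibitem[BUV14]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

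\bibitem[CDK$^+$26]{CDK26}
E.~Cohen, T.~Dick, H.~Kaplan, R.~Kohen, A.~Kulesza, K.~Nissim, and U.~Stemmer. Continual differential privacy versus retroactivity. arXiv:2611.39725, 2026.

\bibitem[CKNS26]{CKNS26}
A.~Cohen, R.~Kohen, K.~Nissim, and U.~Stemmer. Protecting the undeleted in machine unlearning. In \emph{FORC}, 2026.

\bibitem[CSS11]{CSS11}
T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14(3), 2011.

\bibitem[CY15]{CY15}
Y.~Cao and J.~Yang. Towards making systems forget with machine unlearning. In \emph{IEEE S\&P}, 2015.

\bibitem[DIL07]{DIL07}
E.~D. Demaine, J.~Iacono, and S.~Langerman. Retroactive data structures. \emph{ACM Transactions on Algorithms}, 3(2), 2007.

\bibitem[DNPR10]{DNPR10}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

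\bibitem[DR14]{DR14}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[DSS$^+$15]{DSSUV15}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem[GGKM21]{GGKM21}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021. arXiv:2012.03893.

\bibitem[ILPS22]{ILPS22}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[JRSS23]{JRSS23}
P.~Jain, S.~Raskhodnikova, S.~Sivakumar, and A.~Smith. The price of differential privacy under continual observation. In \emph{ICML}, 2023.

\bibitem[KKMNS26]{KKMNS26}
H.~Kaplan, R.~Kohen, Y.~Mansour, K.~Nissim, and U.~Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

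\bibitem[LC\"OL24]{LCOL24}
Y.~Liu, W.-N. Chen, A.~\"Ozg\"ur, and C.~T. Li. Universal exact compression of differentially private mechanisms. In \emph{NeurIPS}, 2024.

\bibitem[LE18]{LE18}
C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.

\bibitem[LWY26]{LWY26}
B.~Li, W.~Wang, and P.~Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.

\bibitem[NT01]{NT01}
M.~Naor and V.~Teague. Anti-persistence: History independent data structures. In \emph{STOC}, 2001.

\bibitem[QY25]{QY25}
Y.~Qiu and K.~Yi. Differential privacy on fully dynamic streams. In \emph{NeurIPS}, 2025.

\bibitem[SU17]{SU17}
T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017.

\bibitem[UMR$^+$21]{UMRRA21}
E.~Ullah, T.~Mai, A.~Rao, R.~A. Rossi, and R.~Arora. Machine unlearning via algorithmic stability. In \emph{COLT}, 2021.

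\end{thebibliography}
}

\end{document}
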